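\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\ve}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rd}[1]{\lfloor #1\rceil}

\title{On the Optimal Sparsity in the Structure of\\ Poisson Multinomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(n,k)$-\emph{Poisson Multinomial Distribution} (PMD) records the outcome counts of $n$ independent, not necessarily identical, trials with $k$ possible outcomes. Daskalakis, Kamath and Tzamos showed that every PMD is $\ve$-close in total variation distance to a discretized Gaussian plus an independent sparse PMD, which has roughly $k^{26}/\ve^{8}$ summands. We reduce the number of summands to $O(k^2/\ve^2+k^2\log^{24}k)$. We also show that $\Omega(k^2/\ve^2)$ summands are necessary, however the Gaussian is chosen. The optimal size of the sparse component is therefore $\Theta(k^2/\ve^2)$, with absolute constants, for all $\ve\le 1/\mathrm{polylog}(k)$. For every $\ve$ below an absolute constant, it is determined up to a factor polylogarithmic in $k$.
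\end{abstract}

\section{Introduction}

Let each of $n$ independent trials select one of $k$ outcomes, with probabilities that may change from trial to trial. The vector of outcome counts then has an $(n,k)$-Poisson Multinomial Distribution (PMD). These distributions arise in anonymous games, in lower bounds for property testing, and in distribution learning~\cite{VV11,DKT15,DDKT16,DKS16}. A PMD can look Gaussian in some directions and far from Gaussian in others. The structure theorem of Daskalakis, Kamath and Tzamos~\cite{DKT15} says that all of its non-Gaussian behavior can be reproduced by a second PMD whose number of summands does not depend on $n$. We study two questions about this sparse component.

\begin{enumerate}
\item How few summands suffice, as a function of the dimension $k$ and the accuracy $\ve$?
\item How many are necessary, if the Gaussian and the summands may be chosen freely?
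\end{enumerate}

\paragraph{Structure of PMDs}
Valiant and Valiant~\cite{VV11} proved a central limit theorem (CLT) for PMDs in total variation distance. Its error depends on $n$ and on the least eigenvalue of the covariance matrix. From this CLT, \cite{DKT15} derived an approximation valid for every PMD, with a sparse component of size $k^{26+\gamma}/\ve^{8+\gamma}$ for a constant $\gamma>0$. Daskalakis, De, Kamath and Tzamos~\cite{DDKT16} and Diakonikolas, Kane and Stewart~\cite{DKS16} later removed $n$ from the CLT, and Barbour, Luczak and Xia~\cite{BLX18} treated more general lattice sums. These CLTs need large variance in every direction. The paper~\cite{DKS16} also approximates every PMD by one with $O(k+\log(1/\ve))^k$ \emph{distinct} summands, but their multiplicities are unbounded.

For $k=2$, Daskalakis and Papadimitriou~\cite{DP15} obtained a sparse form with $O(1/\ve^3)$ summands. For general $k$, the bound of~\cite{DKT15} is the best we know of. Our main result improves it as follows.

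\begin{theorem}[PMD Structure]\label{thm:main}
Let $n\ge1$, $k\ge2$ and $\ve\in(0,1)$. Every $(n,k)$-PMD is within total variation distance $\ve$ of the sum of a discretized Gaussian and an independent $(m,k)$-PMD, where
\[
m=O\left(\frac{k^2}{\ve^2}+k^2\log^{24}k\right).
\]
\end{theorem}

The Gaussian is discretized by the structure preserving rounding of~\cite{DKT15} (Definition~\ref{def:gauss}), so the two theorems use the same class of approximations.

\paragraph{Lower Bounds for PMDs}
The term $k^2/\ve^2$ is optimal in both parameters at once.

\begin{theorem}[PMD Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $k\ge2$ and $0<\ve\le c$, some $k$-dimensional PMD has total variation distance more than $\ve$ from every sum of a discretized Gaussian and an independent $(m,k)$-PMD with $m\le ck^2/\ve^2$.
\end{theorem}

The two bounds agree up to an absolute constant whenever $\ve\le c/\log^{12}(2k)$. For larger $\ve\le c$, they differ by a factor of at most $O(\log^{24}k)$. We do not know whether the second term in Theorem~\ref{thm:main} can be removed, and we have not optimized its exponent.

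\subsection{Approach}

\paragraph{Structure}
As observed in~\cite{DDKT16}, the covariance matrix of a PMD is a graph Laplacian. We measure each summand by its leverage, which is its variance in the effective resistance norm of this graph. The leverages add up to less than $k$, so at most $k^2/\ve^2$ summands have leverage above $\ve^2/k$. We keep those.

Each remaining summand usually lands in a \emph{core} of nearby outcomes and occasionally jumps out of it. We reproduce the jumps with few summands, by making them more likely and subsampling. This is in the spirit of sparsification by effective resistances~\cite{SS11}. Subsampling alone loses too much variance. We arrange for the lost covariance to be a Laplacian with nonnegative weights, and restore it with symmetric random steps. In one dimension, the value of matching the variance is familiar from translated Poisson and shifted binomial approximation~\cite{Rol07,PRCS09}. Symmetric steps have no third cumulant, so most of them can be replaced by a Gaussian with room to spare.

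The main technical tool converts closeness of cumulants into closeness in total variation distance, with no loss in the dimension (Lemma~\ref{lem:compare}). Its proof is a Lindeberg replacement with an Edgeworth-type correction, carried out in an order that keeps the correction small. It rests on bounds for high-order differences of a PMD; see Roos~\cite{Roo10} for earlier smoothness bounds of this kind. Our graph decomposition uses the potential sweep cuts of~\cite{AALO18}. Our rounding lemma is a second-moment form of iterated and randomized rounding~\cite{BF81,Ban19}. The passage from signs to orderings goes back to Chobanyan~\cite{Cho94}.

\paragraph{Lower Bound}
A product of about $k/2$ skewed binomials of variance $\sigma^2$ is $\Omega(\sqrt k/\sigma)$-far from Gaussian. A PMD with far fewer than $k\sigma^2$ summands has too small a third cumulant to account for this. We take $\sigma^2$ of order $k/\ve^2$.

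\section{Preliminaries}

\subsection{Parameters}\label{sec:params}
For the upper bound we set
\[
\ell=\ln(k/\ve),\qquad \rho=\ell^{-4},\qquad \eta=\ve^2/k,\qquad \Lambda=\ell^2/10,
\]
and we assume
\begin{equation}\label{eq:standing}
\ve\le\ve_0\qquad\text{and}\qquad \ve\ell^{12}\le1 .
\end{equation}
All implied constants are absolute. The absolute constant $\ve_0$ is chosen after them, so $\ell$ may be assumed large. \emph{Polynomial} means at most $(k/\ve)^{O(1)}$. Closeness always refers to the total variation distance $\dtv$. Random vectors that are added together are independent.

\subsection{Definitions}

\begin{definition}
A \emph{categorical random variable} (CRV) takes values among the standard basis vectors $e_1,\dots,e_k$. An $(n,k)$-PMD is the law of a sum of $n$ CRVs, and $n$ is its \emph{size}. A \emph{truncated CRV} takes values in $\{e_0,e_1,\dots,e_d\}\subset\Z^d$, where $e_0=0$. The law of a sum of truncated CRVs is a \emph{Generalized Multinomial Distribution} (GMD). A \emph{shifted} PMD or GMD is a translate of one by an integer vector.
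\end{definition}

We write $\rd{x}$ for coordinatewise rounding to the nearest integer.

\begin{definition}\label{def:gauss}
Partition $[k]$ into blocks, and give each block a \emph{pivot} coordinate and an integer total. Let $N$ be a possibly degenerate Gaussian vector on the non-pivot coordinates, with different blocks independent. The corresponding \emph{discretized Gaussian} equals $\rd N$ on the non-pivot coordinates. Its pivot coordinates are set so that every block has its prescribed total.
\end{definition}

An integer translate of a discretized Gaussian is again a discretized Gaussian. It therefore suffices to produce a shifted PMD as the sparse component.

\begin{definition}
A \emph{symmetric pair} on the edge $\{a,b\}$ is a vector $(B-B')(e_a-e_b)$, where $B,B'$ are i.i.d.\ Bernoulli variables. Its \emph{weight} is $\operatorname{Var}(B-B')\in[0,1/2]$. The \emph{symmetric sum} with weights $w_{ab}\ge0$ has, on each edge, $\lceil2w_{ab}\rceil$ identically distributed pairs of total weight $w_{ab}$.
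\end{definition}

A symmetric pair is a shifted PMD of size two. A CRV with mean $p$ has covariance $\sum_{a<b}p_ap_b(e_a-e_b)(e_a-e_b)^T$. So the covariance of a PMD is the Laplacian of a weighted graph on $[k]$, which we call its \emph{covariance graph}. We regard the weights as conductances.

\begin{definition}
A shifted PMD is \emph{$\delta$-connected} if $[k]$ can be partitioned into blocks so that each summand is supported in one block, and any two vertices in the same block have effective resistance at most $\delta$ in the covariance graph.
\end{definition}

Given a $\delta$-connected PMD, choose a pivot in each block. Deleting the pivot coordinates identifies the integer vectors having given block totals with $\Z^d$, where $d<k$. The case $d=0$ is always trivial. The PMD becomes a GMD with invertible covariance
\begin{equation}\label{eq:L}
L=\sum_{0\le a<b\le d}w_{ab}(e_a-e_b)(e_a-e_b)^T,\qquad w_{ab}\ge0 .
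\end{equation}
We define the \emph{resistance norm} by $|t|^2=t^TL^{-1}t$, and write $|T|$ for the induced Hilbert norm on tensors. The quantity $|e_a|^2$ is the resistance between $a$ and its pivot, so $|e_a|^2\le\delta$.

The \emph{leverage} of a random vector $Y$ is
\[
\tau(Y)=\E|Y-\E Y|^2=\tr(L^{-1}\Cov Y).
\]
We have $\Cov Y\preceq\tau(Y)L$. Every truncated CRV has leverage at most $\delta$, and the leverages of the summands of the given GMD add up to $d$.

\section{Structure of PMDs}\label{sec:structure}

We prove the following more detailed statement.

\begin{theorem}\label{thm:struct}
Assume \eqref{eq:standing}. Every $(n,k)$-PMD is $O(\ve)$-close to the sum of a discretized Gaussian and a PMD of size $O(k^2/\ve^2)$. The covariance $\Sigma$ of the Gaussian on its non-pivot coordinates satisfies $\tr\Sigma^{-1}\le\ve$.
\end{theorem}

Theorem~\ref{thm:main} follows by using the accuracy $c\min\{\ve,\ln^{-12}(2k)\}$, which satisfies \eqref{eq:standing} when $c$ is a small absolute constant. The proof of Theorem~\ref{thm:struct} has three steps.

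\begin{itemize}
\item[Step 1]
We split off a well-connected PMD, paying for the weak connections with sparse summands.

\begin{lemma}[Separation Lemma]\label{lem:separate}
Let $0<\delta\le\rho$. Every $(n,k)$-PMD is $O(\ve)$-close to the sum of a $\delta$-connected PMD of size at most $n$ and a shifted PMD of size $O(k^2\ell^4/(\delta^2\ve))$.
\end{lemma}

We use this lemma twice. With a very small $\delta$, the connected part falls under the CLT of~\cite{DDKT16}, and the remainder has polynomial size. We then apply the lemma to that remainder with $\delta=\rho$. This costs $O(k^2\ell^{12}/\ve)=O(k^2/\ve^2)$ summands. The proof is in Section~\ref{sec:separate}.

\item[Step 2]
We compress what is left to the optimal size, apart from symmetric pairs. This is the main step.

\begin{lemma}[Compression Lemma]\label{lem:compress}
Every $\rho$-connected PMD of polynomial size is $O(\ve)$-close to the sum of a shifted PMD of size $O(k^2/\ve^2)$ and two symmetric sums of polynomial size.
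\end{lemma}

Section~\ref{sec:compare} develops the cumulant comparison, and Section~\ref{sec:compress} gives the construction.

\item[Step 3]
We cut the graph of the symmetric pairs into blocks of small resistance. The pairs on cut edges join the sparse component, and the others become Gaussian.

\begin{lemma}[Symmetric CLT]\label{lem:symclt}
Let $S$ be a sum of polynomially many symmetric pairs, and suppose that $S$ is $\ve/(k\ell)$-connected. After deleting the pivots, $\dtv(S,\rd{\N(0,L)})=O(\ve)$, where $L=\Cov S$.
\end{lemma}

This is proved in Section~\ref{sec:symclt}. In Section~\ref{sec:merge} we merge the Gaussians from Steps 1 and 3 and complete the proof.
\end{itemize}

\section{Lower Bounds for PMDs}\label{sec:lower}

Assumption \eqref{eq:standing} is not used in this section. Let $h=\lfloor k/2\rfloor$, and let $B_1,\dots,B_h$ be independent $\mathrm{Bin}(n,1/4)$ variables. Consider the $(hn,k)$-PMD
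\[
X=(B_1,\,n-B_1,\,\dots,\,B_h,\,n-B_h),
\]
with a zero coordinate appended if $k$ is odd. Put $\sigma^2=3n/16$ and $\zeta=\sqrt k/\sigma$. Let $\Gamma$ be a discretized Gaussian, and let $Y$ be a PMD of size $m\le\beta k\sigma^2$. In the next three lemmas, $\beta$ and $\zeta$ are below suitable absolute constants. The proofs are in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:coords}
Suppose $\dtv(X,\Gamma+Y)\le1/2$. There is a set $J$ of $d\ge k/12$ coordinates, belonging to distinct binomials, such that $\Cov Y_J\preceq12\beta\sigma^2I$ and $\Gamma_J=\rd N$ for a Gaussian $N$ with $\Cov N\succeq(\sigma/60)^2I$.
\end{lemma}

Add independent noise $Z\sim\N(0,\sigma^2I_d)$ on these coordinates.

\begin{lemma}\label{lem:near}
The vector $\rd N+Y_J+Z$ is $O(\zeta^2+\beta\zeta)$-close to a Gaussian.
\end{lemma}

\begin{lemma}\label{lem:far}
The vector $X_J+Z$ has distance $\Omega(\zeta)$ from every Gaussian.
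\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a small enough absolute $\beta>0$. By the three lemmas, $\dtv(X,\Gamma+Y)\ge c_1\zeta$ whenever $\zeta\le\zeta_0$, for absolute $c_1,\zeta_0>0$. Increasing $n$ by one changes $\zeta$ by a factor of at most $\sqrt2$. So for small $\ve$ we can choose $n$ with $2\ve\le c_1\zeta\le4\ve$. The distance then exceeds $\ve$ for all $m\le\beta k^2/\zeta^2$, and $\beta k^2/\zeta^2=\Omega(k^2/\ve^2)$.
\end{proof}

\appendix

\section{Useful Tools}

\subsection{Probabilistic Tools}

We write $\|\mu\|$ for the total mass of the absolute value of a signed measure, or the $L^1$ norm of a density. Thus $\dtv(P,Q)=\|P-Q\|/2$. This norm does not increase under taking images or convolving with a probability measure.

We use Le Cam's bound $\dtv(\mathrm{Ber}(p),\mathrm{Poi}(p))\le p^2$. We also use two standard consequences of Pinsker's inequality. For $L\succ0$ and $A\succeq0$,
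\begin{equation}\label{eq:gauss}
\dtv(\N(x,L),\N(0,L))\le\sqrt{x^TL^{-1}x},\qquad \dtv(\N(0,L+A),\N(0,L))\le\tr(L^{-1}A).
\end{equation}

\begin{fact}[{\cite[Theorem 1]{DDKT16}}]\label{fact:clt}
Let $X$ be a GMD of dimension at most $k$, with mean $\mu$ and covariance $\Sigma\succeq\sigma^2I$. Then $\dtv(X,\rd{\N(\mu,\Sigma)})=O(k^{7/2}/\sigma^{1/10})$.
\end{fact}

\begin{fact}[{\cite[Theorem 7.1]{CGS11}}]\label{fact:1d}
A sum of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2$ is $O(1/\sigma)$-close to $\rd{\N(\mu,\sigma^2)}$.
\end{fact}

\begin{fact}[Matrix Chernoff bound~\cite{Tro12}]\label{fact:tropp}
Let $A_i$ be independent random $d\times d$ matrices with $0\preceq A_i\preceq RI$ and $\sum\E A_i\succeq\mu I$. Then $\sum A_i\succeq\mu I/2$, except with probability at most $de^{-\mu/(8R)}$.
\end{fact}

\subsection{Tensors and Graphs}

\begin{lemma}\label{lem:bessel}
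Let $|t|^2=t^TL^{-1}t$ for some $L\succ0$. If $x_j\ge0$ and $\sum x_jv_jv_j^T\preceq AL$, then for all tensors $T_j$ of a common order,
\[
\Big|\sum x_j\,v_j\otimes T_j\Big|^2\le A\sum x_j|T_j|^2 .
\]
\end{lemma}
\begin{proof}
The matrix with columns $\sqrt{x_j}L^{-1/2}v_j$ has operator norm at most $\sqrt A$. This proves the claim for scalars $T_j$. In general, sum over the coordinates of the $T_j$ in an orthonormal basis.
\end{proof}

\begin{lemma}\label{lem:cut}
Start with a weighted graph on $[k]$ and a single block. Whenever the graph induced on a block has two vertices at effective resistance more than $\delta$, split that block in two. The splits can be chosen so that the total weight cut is at most $3k\ell^2/\delta$. This holds even if the weights change between splits, with each cut charged at the current weights.
\end{lemma}
\begin{proof}
A disconnected block can be split for free. In a connected block with $s$ vertices, send a unit electrical current between the two vertices, and sort the potentials as $h_1\ge\dots\ge h_s$. Let $c_j$ be the weight of the cut between the first $j$ vertices and the rest. All current crosses this cut in the same direction, so $c_j(h_j-h_{j+1})\le1$. Hence $\delta<\sum_j1/c_j$. Since $\sum_j1/\min(j,s-j)\le2\ell$, some $j$ has $c_j\le2\ell\min(j,s-j)/\delta$.

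Make that cut, and charge $2\ell/\delta$ to each vertex on the smaller side. Each vertex is charged at most $\log_2k\le3\ell/2$ times.
\end{proof}

\subsection{Rounding and Ordering Vectors}

In this subsection $v_j=(a_j,b_j)$, $1\le j\le M$, are vectors in an orthogonal sum of two Hilbert spaces. The first space has dimension $d\ge1$, and $|a_j|\le\alpha$ for all $j$.

\begin{lemma}\label{lem:round}
For every $x\in[0,1]^M$ there is $z\in\{0,1\}^M$ with
\[
\Big|\sum(z_j-x_j)v_j\Big|^2\le d\alpha^2/2+2\sum x_j|b_j|^2 .
\]
\end{lemma}
\begin{proof}
Let $\Phi(z)=|\sum(z_j-x_j)b_j|^2+2\sum z_j(1-z_j)|b_j|^2$. Among the points $z\in[0,1]^M$ with $\sum(z_j-x_j)a_j=0$ and $\Phi(z)\le\Phi(x)$, take one with the least number $f$ of fractional coordinates.

Suppose $f\ge2d$. Consider the Gram matrix of the vectors $b_j/|b_j|$ over the fractional coordinates, with $0/0=0$. Its trace is at most $f$, so fewer than $f/2$ of its eigenvalues exceed $2$. By counting dimensions, there is a nonzero $u$, supported on the fractional coordinates, such that $\sum u_ja_j=0$ and $(u_j|b_j|)_j$ is orthogonal to the corresponding eigenvectors. Then $|\sum u_jb_j|^2\le2\sum u_j^2|b_j|^2$, so $\Phi$ is concave in the direction $u$. One of the two endpoints of the line $z+\R u$ in the cube contradicts the minimality of $f$.

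Thus $f<2d$. Round the fractional coordinates independently and without bias. The expected squared error is at most $f\alpha^2/4+\Phi(z)\le d\alpha^2/2+\Phi(x)$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $s=\sum v_j$ and $D^2=2d\alpha^2+2\sum|b_j|^2$. The vectors can be ordered so that every partial sum is within $D\lceil\log_2M\rceil$ of the segment $[0,s]$.
\end{lemma}
\begin{proof}
Add zero vectors until $M$ is a power of two, and use induction. Pair up the vectors, and apply Lemma~\ref{lem:round} to the differences within pairs, with all $x_j=1/2$. This divides the vectors into two equally large lists with sums $s/2\pm v$, where $|v|\le D$. Order each list inductively and concatenate. The segments $[0,s/2+v]$ and $[s/2+v,s]$ both lie within $D$ of $[0,s]$.
\end{proof}

\section{Details from Section~\ref{sec:structure}}

Throughout this appendix, $L$ denotes a matrix of the form \eqref{eq:L} with $|e_a|^2\le\rho$ for all $a$. We identify a measure on $\Z^d$ with its generating function in $y_1,\dots,y_d$, so products are convolutions. We put $y_0=1$ and
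\[
\Delta=(y_1-1,\dots,y_d-1),\qquad \Delta_t=\sum_at_a(y_a-1).
\]
A truncated CRV with mean $p$ has law $1+\Delta_p$. For a tensor $T$ of order $j$, let
\[
T(\Delta)=\sum T_{a_1\dots a_j}(y_{a_1}-1)\cdots(y_{a_j}-1).
\]

\subsection{Smoothness of Well-Connected PMDs}

\begin{lemma}\label{lem:split}
Suppose $0\preceq\Sigma_i\preceq2\rho L$ and $\sum\Sigma_i\succeq\alpha L$, where $\alpha\le1$. If $q/\alpha=O(\ell^2)$, the $\Sigma_i$ can be divided into $q$ groups, each with sum at least $\alpha L/(2q)$.
\end{lemma}
\begin{proof}
Assign the matrices to groups independently and uniformly. Apply Fact~\ref{fact:tropp} after conjugating by $L^{-1/2}$. The failure probability is at most $qd\,e^{-\alpha/(16q\rho)}=qd\,e^{-\Omega(\ell^2)}<1$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $Q$ be a shifted GMD with covariance at least $L/8$. For every tensor $T$ of order $1\le j=O(\ell)$,
\[
\|T(\Delta)Q\|\le(31\sqrt j)^j\,|T| .
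\]
\end{lemma}
\begin{proof}
We may ignore the shift. For a probability measure $R$, let $K(R)=\sup_{|t|\le1}\|\Delta_tR\|$.

\emph{A recursion.} Let $P$ be the law of a sum $V=\sum X_i$ of truncated CRVs with means $p_i$ and covariances $\Sigma_i$. Suppose $\Sigma=\sum\Sigma_i\succeq\alpha L$. Given $t$, put
\[
h=\Sigma^{-1}t,\qquad \xi_i=h^T(X_i-p_i),\qquad u=\sum\xi_ip_i .
\]
The $\xi_i$ are independent and centered, and $\sum\E\xi_i^2=t^T\Sigma^{-1}t\le|t|^2/\alpha$. Since $y^{X_i}=1+\Delta_{X_i}$, we have $\E[\xi_iy^{X_i}]=\Delta_{\Sigma_ih}$. Therefore
\[
\Delta_tP=\sum_i(1+\Delta_{p_i})\,\E[\xi_iy^V]=\E\Big[y^V\Big(\sum_i\xi_i+\Delta_u\Big)\Big].
\]
Now $\E|u|^2\le\rho|t|^2/\alpha$, $\E\|u\|_2^2\le|t|^2/\alpha$ and $\|\Delta_u\|\le2\sqrt d\,\|u\|_2$. It follows that
\begin{equation}\label{eq:rec}
K(P)\le\frac{1+2\sqrt d}{\sqrt\alpha},\qquad K(PR)\le\frac{1+\sqrt\rho\,K(R)}{\sqrt\alpha}.
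\end{equation}

\emph{First differences.} We claim that $K(P)\le6/\sqrt\alpha$ when $1\le1/\alpha=O(\ell)$. By Lemma~\ref{lem:split}, we can write $P=P_0P_1\cdots P_q$ with $q=\lceil\ell\rceil+1$, where $P_0$ has covariance at least $\alpha L/4$ and every other factor has covariance at least $\alpha L/(8q)$. Let $z_s=\sqrt\rho\,K(P_1\cdots P_s)$. Since $8q\rho/\alpha\le1/4$, \eqref{eq:rec} gives
\[
z_1\le1+\sqrt d,\qquad z_{s+1}\le(1+z_s)/2 .
\]
So $z_q\le1+2^{1-q}\sqrt d\le2$. Applying \eqref{eq:rec} once more, with the factor $P_0$, proves the claim.

\emph{Higher differences.} By Lemma~\ref{lem:split} and the claim, $Q=Q_1\cdots Q_j$ with $K(Q_i)\le24\sqrt j$. We combine the factors by Gaussian averaging, as in the proof of the little Grothendieck inequality. Suppose that $\|T'(\Delta)R\|\le K'|T'|$ for all tensors $T'$ of some order. Let $T=\sum_ae_a\otimes T_a$ have order one higher. Let $G$ be a standard Gaussian in the Hilbert space of the $T_a$, and put $t_a=\langle G,T_a\rangle$, so that $\E|t|^2=|T|^2$. Then
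\[
\|T(\Delta)Q_iR\|\le K'\sum_{x\in\Z^d}\Big|\sum_a(\Delta_{e_a}Q_i)(x)\,T_a\Big|
=K'\sqrt{\tfrac\pi2}\;\E\|\Delta_tQ_i\|\le K'\sqrt{\tfrac\pi2}\,K(Q_i)\,|T| .
\]
Since $24\sqrt{\pi/2}<31$, the lemma follows by induction.
\end{proof}

\subsection{Separating the Blocks}\label{sec:separate}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Let the summands be $X_i$, with means $p_i$, and put $W=12k\ell^2/\delta$.

\emph{Choosing the blocks.} We maintain a partition of $[k]$ and a set of active summands. Each active summand has a home block, which it misses with probability $\omega_i$. Initially there is one block and every summand is active. The weight of an edge $\{a,b\}$ inside a block is the sum of $p_{ia}p_{ib}$ over the active summands at home there.

Split blocks as in Lemma~\ref{lem:cut}. When the home of an active summand is split, the summand moves to the side on which it has more mass. It becomes inactive as soon as $\omega_i>\ve/W$. The chosen side has mass at least $1/4$, so $\omega_i$ grows by at most four times the summand's contribution to the cut. Hence $\sum\omega_i\le W$. At most $W^2/\ve$ summands become inactive, and we put them in the sparse component.

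From now on, consider only active summands. Let $X_i'$ be $X_i$ conditioned on landing at home. Conditioning only increases the weights, so $\sum X_i'$ is $\delta$-connected. Let $L$ be its covariance after deleting pivots, and let $\tau_i=\tau(X_i')\le\delta$. Then
\begin{equation}\label{eq:omega}
\sum\omega_i\tau_i\le\ve k/W\le\ve,\qquad \sum\omega_i^2\le\ve .
\end{equation}

\emph{Detaching the jumps.} Let $Z_i$ be $X_i$ conditioned on missing home, and let $X_i''$ be an independent copy of $X_i'$. Let $J_i$ equal $Z_i-X_i''$ with probability $\omega_i$, and $0$ otherwise. We replace $X_i$ by $X_i'+J_i$, one index at a time. The difference of the two laws is $\omega_i$ times the convolution of the law of $Z_i$ with
\[
D_i=\E\,y^{X_i'-X_i''}-1=\sum_{a<b}\Pr[X_i'=e_a]\Pr[X_i'=e_b]\,\frac{\Delta_{e_a-e_b}^2}{y_ay_b}.
\]
The measure $D_i$ preserves block totals, so we have written it with the pivots deleted. By Lemma~\ref{lem:smooth}, $\|D_iQ\|=O(\tau_i)$ for every GMD $Q$ with covariance at least $L/8$.

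At the $i$th replacement, condition on the set $A$ of other, not yet replaced, summands that miss home. By \eqref{eq:omega}, $\E\exp(\sum_{j\in A}\tau_j/\delta)\le e^{2\ve/\delta}$. So $\sum_{j\in A}\tau_j\le1/2$, except with probability at most $e^{-1/(4\delta)}$. When this bound holds, the rest of the sum contains the independent terms $X_j'$, $j\notin A\cup\{i\}$. Their total covariance is at least $(1/2-\delta)L$. All the replacements together therefore cost
\[
O\Big(\sum\omega_i\tau_i+We^{-1/(4\delta)}\Big)=O(\ve),
\]
where we used $1/\delta\ge\ell^4$.

\emph{Collecting the jumps.} Replace the Bernoulli number of jumps in each $J_i$ by a Poisson number of independent jumps. This costs $\sum\omega_i^2\le\ve$. The numbers of jumps of the different types $e_b-e_a$ are now independent Poisson variables, with means $\lambda_{ab}$ adding up to at most $W$. Replace each by a binomial with the same mean and $\lceil\lambda_{ab}W/\ve\rceil$ trials. This costs at most $\sum\lambda_{ab}\ve/W\le\ve$. The result is a shifted PMD of size at most $k^2+W^2/\ve$.
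\end{proof}

\subsection{From Cumulants to Total Variation Distance}\label{sec:compare}

For a formal power series $F$ in $d$ variables, let $F_j$ be the symmetric tensor of its part of degree $j$. Let $F^{\ge j}$ be its part of degree at least $j$. Define
\[
|F|_s=\sum_{j\ge0}s^j|F_j|,\qquad |F|_*^2=|F_1|^2+|F_2|^2+\sum_{j\ge3}\Lambda^{2(j-3)}|F_j|^2 .
\]
Symmetrization does not increase the norm of a tensor, so $|\cdot|_s$ is submultiplicative. On series without constant term, $|\cdot|_*$ is a Hilbert norm, and Cauchy--Schwarz gives
\begin{equation}\label{eq:norms}
|F|_s\le2s^3|F|_*\qquad(1\le s\le\Lambda/2).
\end{equation}

For a finitely supported random vector $Y$, let $U_Y=\E e^{\theta\cdot Y}-1$, and let $\Psi_Y=\log(1+U_Y)$ be its cumulant series. Suppose $|Y|\le2\sqrt\rho$, so that $\Lambda|Y|\le1/5$, and put $t=\E|Y|^2$. The exponential and logarithmic series give
\begin{equation}\label{eq:U}
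|U_Y|_\Lambda\le\min\{\tfrac14,2\Lambda\sqrt t\},\quad |U_Y^{\ge2}|_\Lambda\le\Lambda^2t,\quad |\Psi_Y|_\Lambda\le1,\quad |\Psi_Y^{\ge2}|_\Lambda\le5\Lambda^2t .
\end{equation}
The next lemma captures the cancellation among the high-order terms of many summands.

\begin{lemma}\label{lem:tails}
Suppose $|Y_j|\le2\sqrt\rho$, $x_j\ge0$ and $\sum x_j\E Y_jY_j^T\preceq O(1)L$. Let $R_j$ be series with no terms of degree below two. Then:
\begin{itemize}
\item[(a)] $|\sum x_j(\Psi_{Y_j}-U_{Y_j})^{\ge3}|_*^2=O(\sum x_j(\E|Y_j|^2)^2)$;
\item[(b)] $|\sum x_jU_{Y_j}^{\ge3}|_*^2=O(\sum x_j\E|Y_j|^4)$;
\item[(c)] $|\sum x_jU_{Y_j}R_j|_*^2=O(\Lambda^{-4}\sum x_j|R_j|_\Lambda^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T_j$ be series that may depend on $Y_j$. Applying Lemma~\ref{lem:bessel} in each degree gives
\[
\Big|\sum x_j\E[(\theta\cdot Y_j)T_j]^{\ge3}\Big|_*^2=O\Big(\Lambda^{-4}\sum x_j\E|T_j^{\ge2}|_\Lambda^2\Big).
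\]
Drop the index $j$. We have $U_Y=\E[(\theta\cdot Y)g]$, where $g=\sum_{i\ge0}(\theta\cdot Y)^i/(i+1)!$ satisfies
\[
|g|_\Lambda\le2,\qquad |g-1|_\Lambda\le\Lambda|Y|,\qquad |g^{\ge2}|_\Lambda\le\Lambda^2|Y|^2 .
\]
Taking $T=g$ proves (b), and taking $T=gR$ proves (c).

For (a), write $\Psi_Y-U_Y=U_Y\psi$ with $\psi=-U_Y/2+U_Y^2/3-\cdots$. By \eqref{eq:U}, $|\psi|_\Lambda\le2\Lambda\sqrt t$ and $|\psi^{\ge2}|_\Lambda\le5\Lambda^2t$. Take $T=g\psi$. Then $T^{\ge2}=\psi^{\ge2}+(g-1)\psi$, so $|T^{\ge2}|_\Lambda\le\Lambda^2(5t+2|Y|\sqrt t)$. The second moment of this bound is $O(\Lambda^4t^2)$.
\end{proof}

Let $F^\sharp$ be the series in $\Delta$ obtained from $F(\theta)$ by substituting $\theta_a=\log(1+\Delta_{e_a})$.

\begin{lemma}\label{lem:subst}
For $0<s\le\Lambda$, we have $|F^\sharp|_s\le|F|_{2s}$.
\end{lemma}
\begin{proof}
Define $D_jt=\sum_at_ae_a^{\otimes j}$. Write $t=Lh$ and put $h_0=0$. By \eqref{eq:L},
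\[
D_jt=\sum_{i=1}^j\sum_{a<b}w_{ab}(h_a-h_b)\;e_a^{\otimes(i-1)}\otimes(e_a-e_b)\otimes e_b^{\otimes(j-i)} .
\]
Since $\sum w_{ab}(h_a-h_b)^2=|t|^2$, Lemma~\ref{lem:bessel} bounds each inner sum by $\rho^{(j-1)/2}|t|$. So $D_j/j$ has operator norm at most $\rho^{(j-1)/2}$.

The substitution sends a tensor $T$ of order $i$ to a signed sum of the tensors $(D_{j_1}/j_1\otimes\dots\otimes D_{j_i}/j_i)T$, over all $j_1,\dots,j_i\ge1$. Operator norms multiply under Hilbert tensor products. The $|\cdot|_s$ norm of the result is thus at most $(\sum_{j\ge1}s^j\rho^{(j-1)/2})^i|T|\le(2s)^i|T|$.
\end{proof}

A \emph{move} is a vector $X-e_a$, where $X$ is a truncated CRV and $0\le a\le d$. An \emph{item} is a move or a symmetric pair; the latter is a sum of two moves. Applying \eqref{eq:U} to $Y-\E Y$ shows that every item $Y$ satisfies
\begin{equation}\label{eq:item}
|\Psi_Y^{\ge2}|_*\le5\tau(Y).
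\end{equation}

\begin{lemma}[Comparison Lemma]\label{lem:compare}
Let $Q$ be a shifted GMD with covariance at least $L/8$. Let $P$ and $P'$ be laws of sums of polynomially many items. Suppose that
\[
\max_Y|\E Y|^2=O(\eta),\qquad \sum_Y\tau(Y)^2=O(\ve^2),\qquad |\Psi_P-\Psi_{P'}|_*=O(\ve),
\]
where $Y$ ranges over the items of both sums. Then $\|Q(P-P')\|=O(\ve)$.
\end{lemma}
\begin{proof}
Let $M$ be the total number of moves in the items. Choose $r=\Theta(\ell)$ with $M2^{-r}\le\ve$, and put $\kappa=31\sqrt{r+1}=O(\sqrt\ell)$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:eval}
\|Q\,F(\Delta)\|\le|F|_\kappa\qquad\text{for every polynomial $F$ of degree at most $r+1$.}
\end{equation}

\emph{The order of replacement.} List $\Psi_Y$ for the items of $P$, and $-\Psi_Y$ for the items of $P'$. Their sum is $S=\Psi_P-\Psi_{P'}$. Apply Lemma~\ref{lem:order} in the norm $|\cdot|_*$, taking the linear terms as the first component. By \eqref{eq:item} and $d\eta\le\ve^2$, we have $D=O(\ve)$. So in some order, all partial sums have $|\cdot|_*$ norm $O(\ve\ell)$.

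Break each symmetric pair into two consecutive moves, and call the resulting partial sums $S^{(0)}=0,\dots,S^{(M)}=S$. By \eqref{eq:norms}, \eqref{eq:U} and \eqref{eq:standing},
\[
|S^{(i)}|_{4\kappa}\le O(\kappa^3\ve\ell)+4\kappa/\Lambda\le1 .
\]
By Lemma~\ref{lem:subst}, the series $F^{(i)}=\exp((S^{(i)})^\sharp)$ satisfies $|F^{(i)}|_{2\kappa}\le e$.

\emph{The corrected hybrids.} Start from $H_0=QP$. Following the chosen order, remove the moves of $P$ and insert those of $P'$. This gives laws $H_0,\dots,H_M=QP'$, each of which is $Q$ times a probability measure. Write $[F]$ for the truncation of $F$ to degree at most $r$.

Suppose step $i$ removes a move with law $(1+\Delta_p)/y_a$. Then $H_{i-1}=H_i(1+\Delta_p)/y_a$, and $(1+\Delta_p)F^{(i-1)}=(1+\Delta_{e_a})F^{(i)}$ as formal series. The terms of degree at most $r$ cancel, which leaves
\[
H_{i-1}[F^{(i-1)}]-H_i[F^{(i)}]=H_i\,y_a^{-1}\big(\Delta_p\,F_r^{(i-1)}(\Delta)-\Delta_{e_a}F_r^{(i)}(\Delta)\big).
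\]
By \eqref{eq:eval}, the norm of this measure is at most $\kappa^{r+1}\cdot2\sqrt\rho\cdot e(2\kappa)^{-r}\le2^{-r}$. An insertion is the same with $i-1$ and $i$ exchanged. Summing over the steps, with $F=\exp(S^\sharp)$,
\[
\|Q(P-P')\|\le\|QP-QP'[F]\|+\|Q([F]-1)\|\le\ve+\|Q([F]-1)\| .
\]

\emph{The final correction.} Since $|S^\sharp|_\kappa=O(\kappa^3\ve)$, we have $|F-1-S^\sharp|_\kappa=O(\kappa^6\ve^2)=O(\ve)$. The terms of $S^\sharp$ of degree at least four satisfy
\[
|(S^\sharp)^{\ge4}|_\kappa\le(4\kappa/\Lambda)^4|S^\sharp|_{\Lambda/4}\le(4\kappa/\Lambda)^4|S|_{\Lambda/2}=O(\kappa^4\ve/\Lambda)=O(\ve).
\]
By \eqref{eq:eval}, these two parts contribute $O(\ve)$ to $\|Q([F]-1)\|$. For the terms of $S^\sharp$ of degree at most three, Lemma~\ref{lem:smooth} has an absolute constant. They contribute $O(|S^\sharp|_1)=O(|S|_2)=O(\ve)$.
\end{proof}

\subsection{Compressing the Summands}\label{sec:compress}

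\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Delete the pivots, and let $L$ be the covariance. Let the summands $X_i$ have means $p_i$, covariances $\Sigma_i$ and leverages $\tau_i$. By Lemma~\ref{lem:split}, we can divide them into two halves, each with covariance at least $L/4$. We first construct a replacement for one half.

Keep the at most $k/\eta=k^2/\ve^2$ summands with $\tau_i>\eta$. Treat those with $\tau_i=0$ as a shift. Below, $i$ ranges over the other summands of the half, so that
\[
\sum\tau_i\le k,\qquad \sum\tau_i^2\le\eta\sum\tau_i\le\ve^2 .
\]

\emph{Cores.} Fix one summand and drop its index. Put $s=\tau/\eta\in(0,1]$. The \emph{core} is the set of values $e_a$ of $X$ with $|e_a-p|^2\le2\eta$. Its squared diameter is at most $8\eta$. By Markov's inequality, $X$ misses the core with probability $\pi\le s/2$.

Let $V$ and $Z$ be independent, distributed as $X$ conditioned on hitting and on missing the core, respectively. If $\pi=0$, let $Z$ be a copy of $V$. Put $c=\E V$, and fix a point $o$ of the core. Define the \emph{amplified summand} $X^*$ to equal $Z$ with probability $\pi/s$, and $V$ otherwise.

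Let $A=\E(Z-V)(Z-V)^T$. A covariance matrix is half the second moment of the difference of two independent copies. This gives
\begin{align}
\Sigma&=(1-\pi)^2\Cov V+\pi^2\Cov Z+\pi(1-\pi)A,\label{eq:cov1}\\
s^2\Cov X^*&=(s-\pi)^2\Cov V+\pi^2\Cov Z+\pi(s-\pi)A.\label{eq:cov2}
\end{align}
Since $\pi\le1/2$ and $\E(Z-c)(Z-c)^T\preceq A$, we obtain
\begin{equation}\label{eq:second}
\Cov V\preceq4\Sigma,\quad \pi A\preceq2\Sigma,\quad \E(X-c)^{\otimes2}\preceq6\Sigma,\quad \E(X^*-c)^{\otimes2}\preceq6\Sigma/s .
\end{equation}
In particular, $\E|X^*-c|^2\le6\eta$.

\emph{A fractional replacement.} Let $P$ be the law of $\sum(X_i-o_i)$. We form a list of items, each with a coefficient in $[0,1]$.
\begin{enumerate}
\item For each $i$, include $X_i^*-o_i$ with coefficient $s_i^2$.
\item For each $i$ and each $e_a$ in its core, include the deterministic move $e_a-o_i$ with coefficient $(1-s_i^2)\Pr[V_i=e_a]$.
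\item For each nonzero vector $u=e_b-e_a$, let
\[
f_u=\sum_i(1-s_i)\pi_i\Pr[Z_i-V_i=u],\qquad n_u=\lceil f_u(1+|u|^2/\eta)\rceil,\qquad q_u=f_u/n_u,
\]
with $q_u=0$ if $f_u=0$. Include $n_u$ copies of the move $\mathrm{Ber}(q_u)\,u$, each with coefficient $1$.
\item Include, with coefficient $1$, the pairs of the symmetric sum whose covariance is
\[
L'=\sum_i\big[(1-\pi_i)^2-(s_i-\pi_i)^2\big]\Cov V_i+\sum_uq_uf_u\,uu^T .
\]
The bracket lies in $[0,1]$, so the edge weights $w'_{ab}$ of $L'$ are nonnegative.
\end{enumerate}

By \eqref{eq:second}, $\sum f_uuu^T\preceq2L$, and so $\sum f_u|u|^2\le2k$. Also $\sum f_u\le\sum s_i\le k/\eta$ and $q_u|u|^2\le\eta$. Consequently
\begin{equation}\label{eq:counts}
\sum n_u=O(k/\eta),\qquad \sum n_u(q_u|u|^2)^2\le2\ve^2,\qquad \sum w'_{ab}|e_a-e_b|^4\le34\ve^2 .
\end{equation}
In the last bound, the edges inside cores contribute at most $8\eta\sum4\tau_i$. The list has polynomial length, because $\sum w'_{ab}$ is at most the number of summands plus $k/\eta$.

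Let $\bar\Psi$ be the sum of the cumulant series of the listed items, weighted by their coefficients. We claim that
\begin{equation}\label{eq:bias}
|\Psi_P-\bar\Psi|_*=O(\ve).
\end{equation}

\emph{Degrees one and two.} Put $m_i=p_i-c_i=\pi_i\E(Z_i-V_i)$. The contribution of index $i$ to the linear term of $\bar\Psi$ is
\[
s_i^2(c_i+m_i/s_i-o_i)+(1-s_i^2)(c_i-o_i)+(1-s_i)m_i=p_i-o_i .
\]
The weighted sum of the covariances is $\sum s_i^2\Cov X_i^*+\sum(1-q_u)f_uuu^T+L'$. We have $\sum f_uuu^T=\sum(1-s_i)\pi_iA_i$. By \eqref{eq:cov1} and \eqref{eq:cov2}, the weighted sum therefore equals $\sum\Sigma_i$. So the terms of degrees one and two agree exactly.

\emph{Higher degrees.} Translations do not affect these terms, so we may use $X_i-c_i$ and $X_i^*-c_i$ and ignore the deterministic moves. The covariance hypothesis of Lemma~\ref{lem:tails} holds for each family below, by \eqref{eq:second}, $\sum f_uuu^T\preceq2L$ and $L'\preceq L$.

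The symmetric pairs contribute $O(\ve)$, by parts (a) and (b) of that lemma and \eqref{eq:counts}. Part (a) also lets us replace $\Psi$ by $U$, with error $O(\ve)$, for the original summands, the amplified summands and the Bernoulli moves. Indeed, the three sums that it produces are at most
\[
\sum(6\tau_i)^2,\qquad \sum s_i^2(6\eta)^2=36\sum\tau_i^2,\qquad \sum n_u(q_u|u|^2)^2 .
\]
The series $U$ of the Bernoulli moves add up to $\sum(1-s_i)\pi_iU_{Z_i-V_i}$. It remains to bound the terms of degree at least three in the sum over $i$ of
\begin{multline*}
U_{X-c}-s^2U_{X^*-c}-(1-s)\pi U_{Z-V}\\
=(1-s)\big[(1+s-\pi)U_{V-c}-\pi U_{c-V}-\pi U_{Z-c}U_{c-V}\big].
\end{multline*}
This identity uses the linearity of $U$ under mixtures, and $1+U_{Z-V}=(1+U_{Z-c})(1+U_{c-V})$.

We have $\E|V-c|^4\le32\eta\tau$, so part (b) bounds the sums of the first two terms by $O(\ve)$. The series $U_{c-V}$ has no linear term, and $|U_{c-V}|_\Lambda\le4\Lambda^2\tau$ by \eqref{eq:U}. So part (c), with $Y=Z-c$ and weights $(1-s)\pi$, bounds the sum of the third terms by $O(\ve)$. This proves \eqref{eq:bias}.

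\emph{Rounding the coefficients.} Apply Lemma~\ref{lem:round} to the items of types 1 and 2. The first component of an item is its mean, whose squared norm is $O(\eta)$. For type 2, the second component is zero. For type 1, it is $(\Psi_{X_i^*}^{\ge2},\eta)$, where the series has the norm $|\cdot|_*$ and the extra real coordinate counts the selected items. By \eqref{eq:item}, this component has norm $O(\eta)$. The squared rounding error is therefore
\[
O\Big(d\eta+\eta^2\sum s_i^2\Big)=O(\ve^2).
\]
In particular, at most $\sum s_i^2+O(\ve/\eta)=O(k/\eta)$ amplified summands are selected.

Let $P'$ be the law of the sum of the selected items and all items of types 3 and 4. By \eqref{eq:bias}, $|\Psi_P-\Psi_{P'}|_*=O(\ve)$. Every item of $P$ and $P'$ has $|\E Y|^2=O(\eta)$. The selected amplified summands have leverage at most $6\eta$. Together with \eqref{eq:counts}, this shows that the squared leverages add up to $O(\ve^2)$. So $P$ and $P'$ satisfy the hypotheses of Lemma~\ref{lem:compare}.

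\emph{Replacing both halves.} Replace the first half using Lemma~\ref{lem:compare}, with the second half as $Q$. The covariance of the first half changes by a matrix $E$ with $\|L^{-1/2}EL^{-1/2}\|_F=|E|=O(\ve)$. The new first half, including its kept summands, is thus a shifted GMD with covariance at least $L/8$. Use it as $Q$ to replace the second half.

Every new item is supported in a single block, so we can restore the pivot coordinates. The kept summands, amplified summands and Bernoulli moves number $O(k/\eta)=O(k^2/\ve^2)$. Everything else is an integer shift or belongs to one of the two symmetric sums.
\end{proof}

\subsection{Converting Symmetric Pairs to a Discretized Gaussian}\label{sec:symclt}

\begin{proof}[Proof of Lemma~\ref{lem:symclt}]
Put $\delta=\ve/(k\ell)$, which is at most $\rho$. Let $N\sim\N(0,L)$ and $Z\sim\N(0,2\sigma^2I)$, where $\sigma^2=C\ell$ for a large constant $C$. We show that
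\[
\dtv(S,S+\rd Z),\qquad \dtv(S+Z,N+Z),\qquad \dtv(N+Z,N)
\]
are all $O(\ve)$. Since $S+\rd Z=\rd{S+Z}$, the lemma follows.

The third distance is at most $2\sigma^2d\delta=O(\ve)$, by \eqref{eq:gauss}. For the first, let $Q$ be the law of $S$. For every integer $j$, Lemma~\ref{lem:smooth} gives
\[
\|(y_a^j+y_a^{-j}-2)Q\|\le j^2\|\Delta_{e_a}^2Q\|=O(j^2\delta).
\]
The coordinates of $\rd Z$ are independent and symmetric, with second moment $O(\ell)$. Adding them one at a time costs $O(d\ell\delta)=O(\ve)$.

For the second distance, use Lemma~\ref{lem:split} to divide the pairs into two groups, each with covariance at least $L/4$. We replace each pair $\xi u$, where $u=e_a-e_b$ and $v=\operatorname{Var}\xi$, by $\N(0,v)u$. We begin with the first group. Let $\mu$ be the law of $\xi$ minus $\N(0,v)$, so that
\[
\hat\mu(t)=1-v(1-\cos t)-e^{-vt^2/2}.
\]
The function $\hat\mu/v$ is entire and vanishes to order at least four at zero. It is bounded on the disc $|t|\le3$, uniformly in $0<v\le1/2$.

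Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\phi$ be the density of $\N(0,\sigma^2)$. We use the standard bound $\|f\|=O(\|\hat f\|+\|\hat f''\|)$. It shows that $\chi\hat\mu/(e^{it}-1)^4$ is the Fourier transform of a function $\nu$ with $\|\nu\|=O(v)$. It also shows that $(1-\chi)\hat\phi$ is the transform of a function of norm $O(e^{-\sigma^2/4})$. Hence $\mu*\phi$ is the fourth unit difference of $\nu*\phi$, up to an error of norm $O(e^{-\sigma^2/4})$.

Since $\|u\|_2^2\le2$, the vector $Z$ has $\N(0,\sigma^2)u$ as an independent summand. Map the preceding identity to the line $\R u$, and convolve with the law $Q_2$ of the second group. By Lemma~\ref{lem:smooth},
\[
\|(y^u-1)^4Q_2\|=\|\Delta_u^4Q_2\|=O(|u|^4).
\]
So the replacement costs $O(v|u|^4+e^{-\sigma^2/4})$.

After the first group has been replaced, the sum contains a Gaussian with covariance at least $L/4$. The fourth derivative of its density along $u$ has norm $O(|u|^4)$. The variables $\xi$ and $\N(0,v)$ have the same first three moments, and their fourth moments are $O(v)$. By Taylor's theorem, each replacement in the second group costs $O(v|u|^4)$.

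Finally, $\sum v|u|^4\le4\delta\sum v|u|^2=4\delta d=O(\ve)$. The polynomially many terms $e^{-\sigma^2/4}$ add up to at most $\ve$ when $C$ is large.
\end{proof}

\subsection{Merging the Gaussians}\label{sec:merge}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Apply Lemma~\ref{lem:separate} with $\delta=(\ve/k)^{71}$. This gives a connected part $X_0$ and a shifted PMD $X_1$ of polynomial size. We call the blocks of $X_0$ the \emph{old} blocks, and write $o(a)$ for the pivot of the old block containing $a$.

With the pivots deleted, the covariance $L_0$ of $X_0$ satisfies $\tr L_0^{-1}\le k\delta$. Hence $L_0\succeq(k/\ve)^{70}I$. By Fact~\ref{fact:clt}, $X_0$ is $O(\ve)$-close to a rounded Gaussian with covariance $L_0$. Let $M=\lceil k^2/\ve^2\rceil$, and write this Gaussian as $N_0+G$, where $G\sim\N(0,MI)$. Condition on $N_0$, and use \eqref{eq:gauss} and Fact~\ref{fact:1d} in each coordinate. This gives
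\[
\dtv(\rd{N_0+G},\ \rd{N_0}+S_0)=O(k/\sqrt M)=O(\ve),
\]
where the coordinates of $S_0$ are independent copies of $\mathrm{Bin}(4M,1/2)-2M$.

Restore the pivots. Then $\rd{N_0}$ becomes a discretized Gaussian $\Gamma_0$, and $S_0$ becomes the symmetric sum with weight $M$ on each edge $\{a,o(a)\}$. Extend $N_0$ to $\R^k$ so that it has the same block totals as $\Gamma_0$.

Next apply Lemma~\ref{lem:separate} to $X_1$ with $\delta=\rho$, and Lemma~\ref{lem:compress} to the resulting connected part. The original PMD is now $O(\ve)$-close to
\[
\Gamma_0+S_0+S_1+S_2+Y .
\]
Here $S_0,S_1,S_2$ are symmetric sums of polynomial size, and $Y$ is a shifted PMD of size $O(k^2/\ve^2)$.

Apply Lemma~\ref{lem:cut}, with $\delta=\ve/(k\ell)$, to the covariance graph of $S_0+S_1+S_2$. We call the resulting blocks \emph{new}. The weight cut is at most $3k^2\ell^3/\ve$, which is less than $M$ by \eqref{eq:standing}. So no edge $\{a,o(a)\}$ is cut, and every old block lies inside a new block. The cut edges carry at most $2M+3k^2$ pairs, which we add to $Y$.

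Choose pivots in the new blocks and delete them. By Lemma~\ref{lem:symclt}, the sum of the remaining pairs is $O(\ve)$-close to $\rd N$, where $N\sim\N(0,L)$ and $\tr L^{-1}\le k\delta\le\ve$.

The vector $\Gamma_0-N_0$ is a combination of fewer than $k$ vectors $e_a-e_{o(a)}$, with coefficients in $[-1/2,1/2]$. Each of these edges has weight at least $M$ in $L$, so it has resistance norm at most $1/\sqrt M$. Thus $|\Gamma_0-N_0|\le\ve$ always. Conditioning on $N_0$ and using \eqref{eq:gauss}, we find that
\[
\Gamma_0+\rd N=\rd{\Gamma_0+N}\quad\text{is $\ve$-close to}\quad\rd{N_0+N}.
\]
The Gaussian $N_0+N$ is independent across the new blocks and has covariance at least $L$. The new block totals are fixed integers. Restoring the pivots and absorbing the shift of $Y$ gives the required discretized Gaussian.
\end{proof}

\section{Details from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:coords}]
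At most $h$ coordinates are pivots of blocks with two or more elements. The other coordinates of $\Gamma$ are roundings of jointly Gaussian, possibly constant, variables. At least $h$ of them are among the first $2h$ coordinates, so they meet at least $h/2\ge k/6$ distinct binomials.

Fewer than $k/12$ coordinates have $\E Y_a>12\beta\sigma^2$. Discarding these leaves a set $J$ of the required size, and
\[
\Cov Y_J\preceq\operatorname{diag}(\E Y_J)\preceq12\beta\sigma^2I .
\]

Suppose that a Euclidean unit vector $v$ has $\operatorname{Var}(v\cdot N)<(\sigma/60)^2$. For small $\beta$, the standard deviation of $v\cdot Y_J$ is at most $\sigma/60$. For small $\zeta$, rounding changes $v\cdot N$ by at most $\sqrt d/2\le\sigma/60$. So $v\cdot(\Gamma+Y)_J$ is within $\sigma/20$ of a constant in $L^2$. It therefore lies in a fixed interval of length $\sigma/5$ with probability at least $3/4$.

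On the other hand, $v\cdot X_J$ has variance $\sigma^2$ and is a sum of independent terms bounded by $1$. By the Berry--Esseen theorem, it lies in that interval with probability at most $0.08+O(1/\sigma)<1/4$. This contradicts $\dtv(X,\Gamma+Y)\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
\emph{Removing the rounding.} Write $N=N'+\N(0,(\sigma/60)^2I)$ and condition on $N'$. The coordinates are then independent. In one coordinate, let $f$ be the conditional density of $N$, let $\phi_1$ be the density of $Z$, and put $\omega(t)=\rd t-t$. By Taylor's theorem, the densities of $\rd N+Z$ and $N+Z$ differ by
\[
-\int\omega(t)f(t)\phi_1'(x-t)\,dt,
\]
up to an error of norm $O(\|\phi_1''\|)=O(\sigma^{-2})$. The function $\omega$ has a bounded antiderivative. Integration by parts bounds the norm of the displayed term by $O(\|f'\|\|\phi_1'\|+\|\phi_1''\|)=O(\sigma^{-2})$. Summing over the coordinates gives
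\[
\dtv(\rd N+Z,N+Z)=O(\zeta^2).
\]

\emph{Replacing the sparse component.} Let $\bar Y_i$ be the centered summands of $Y_J$, so that $\|\bar Y_i\|_2^2\le2$. Let $P_i$ be the law of $\bar Y_i$, and let $G_i$ be the centered Gaussian law with the same covariance. Let $\phi$ be the density of $Z$. Put
\[
T_i=\E\bar Y_i^{\otimes3},\qquad T=\sum T_i,\qquad R_i=(1-t)P_i+tG_i\quad(0\le t\le1).
\]
Products below are convolutions. A fourth derivative of $\phi$ along unit vectors has norm $O(\sigma^{-4})$. By Taylor's theorem,
\[
\big\|(G_i-P_i)\phi-\tfrac16T_i(\nabla)\phi\big\|=O(\sigma^{-4}),\qquad \big\|(R_i-1)\,T_i(\nabla)\phi\big\|=O(\sigma^{-4}).
\]
Therefore
\[
\Big\|\frac{d}{dt}\,\phi\prod_iR_i\Big\|=\Big\|\sum_i(G_i-P_i)\phi\prod_{j\ne i}R_j\Big\|\le\tfrac16\|T(\nabla)\phi\|+O(m/\sigma^4).
\]
Cauchy--Schwarz and the orthogonality of Hermite polynomials give $\|T(\nabla)\phi\|\le\sqrt6\,\|T\|_F/\sigma^3$. Lemma~\ref{lem:bessel}, with $L=I$, gives
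\[
\|T\|_F^2\le12\beta\sigma^2\cdot4m\le48\beta^2k\sigma^4 .
\]
Integrating over $t$ shows that $Y_J+Z$ is $O(\beta\zeta+\beta\zeta^2)$-close to a Gaussian. The same then holds for $N+Y_J+Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
After reflecting some coordinates, we may assume that every coordinate of $X_J$ is $\mathrm{Bin}(n,1/4)$. Suppose that $X_J+Z$ is $\gamma$-close to a Gaussian. Take three independent copies $V,V',V''$ of it. Then $D=V+V'-2V''$ is $3\gamma$-close to a centered Gaussian. The function
\[
f(x)=\operatorname{Im}\prod_{a=1}^d\Big(1+\frac{i\sin(x_a/\sigma)}{\sqrt d}\Big)
\]
is odd and is bounded by $\sqrt e$. Hence $|\E f(D)|\le6\sqrt e\,\gamma$.

The coordinates of $D$ are i.i.d., with mean zero, variance $12\sigma^2$ and third cumulant $(1+1-8)\sigma^2/2=-3\sigma^2$. Each is the sum of a Gaussian and $O(\sigma^2)$ bounded independent variables. Expanding the logarithms of their characteristic functions gives
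\[
\E e^{iD_1/\sigma}=\exp\Big(-6+\frac{i}{2\sigma}+O(\sigma^{-2})\Big).
\]
Thus $u=\E\sin(D_1/\sigma)$ is positive and of order $1/\sigma$. Since $k/12\le d\le k$ and $\zeta$ is small,
\[
\E f(D)=\operatorname{Im}\big(1+iu/\sqrt d\big)^d\ge\sin\big(d\arctan(u/\sqrt d)\big)=\Omega(\zeta).
\]
It follows that $\gamma=\Omega(\zeta)$.
\end{proof}

\end{document}
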